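# Non-commutative Discretize-then-Optimize Algorithms for Elliptic Optimal Control: Scheme-Independent Regularization, Its Order Barrier, and a Condition for Full Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy regularization can restore to a discretize-then-optimize algorithm when nothing is assumed about its discrete adjoint. The domain is smooth and of dimension at most three. For semilinear convection–diffusion control problems with convex control constraints and quadratic growth, we give one regularization that works for every stable state scheme and quadrature rule of order $k$. It converges with order $ks/(k+s)$ if the adjoint state lies in $H^s$ and the control in $H^{\max(s-4,0)}$. For the unconstrained Poisson problem and $s\ge k+2$, this order is sharp: no control penalty chosen independently of the state scheme and the target does better in the worst case. For linear unconstrained problems with smooth data, we recover the full order $k$ in the maximum norm whenever the forward errors have a principal term. This covers stable finite difference schemes on uniform grids with arbitrary $k$-th order boundary closures and composite quadrature rules.

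**Keywords:** elliptic optimal control; discretize-then-optimize; adjoint consistency; regularization; order barrier; post-processing

## 1. Introduction

There are two standard ways to approximate an optimal control problem governed by a PDE. The optimize-then-discretize (OD) approach derives the optimality system and approximates each of its equations. The discretize-then-optimize (DO) approach takes a state solver and a quadrature rule and passes the resulting program to an optimizer. The DO approach can reuse any existing solver. However, its adjoint equation is the transposed scheme, and the transpose of a convergent scheme need not converge.

The resulting failures are well documented. Huntley [14] traced oscillating controls to Simpson's rule. Hager [12] showed that Runge–Kutta methods need additional order conditions, and Leykekhman [16] studied the corresponding issue for discontinuous Galerkin methods. The usual remedy is to design the scheme so that its transpose is also consistent, ideally so that OD and DO commute [1, 15, 26]. General theories are available for conforming Galerkin methods [11] and for purpose-built penalty transcriptions [22]. All of these results restrict the solver.

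Liu and Wang [18] asked how to obtain the expected convergence from a scheme that does not commute. For the Poisson equation on a square, they observed that Simpson's rule causes an $O(1)$ error and that an $H^1$ penalty on the control does not restore the order. A non-vanishing $H^1$ penalty on both the control and the state misfit did restore it in their experiments. Their proofs cover the trapezoidal rule and use commutation identities for the discrete Laplacian.

We address their question for general schemes on smooth domains in dimension $n\le3$. Our hypotheses on the discretization concern only the forward solver and the quadrature rule, both of order $k$.

1. One regularization makes every stable scheme converge, also for semilinear equations and convex control constraints under quadratic growth. If the adjoint state is in $H^s$ and the control is in $H^{\max(s-4,0)}$, the order $r$ satisfies
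$$\frac1r=\frac1k+\frac1s .$$
2. For the unconstrained Poisson problem and $s\ge k+2$, this order is a barrier. It holds for every control penalty that is independent of the state scheme and the target, including nonconvex penalties and hard constraints. If the cost carries a smooth weight known only through the quadrature weights, it holds for every algorithm.
3. For linear unconstrained problems with smooth data, the full order $k$ is recovered up to the boundary once the forward errors have a principal term, as in Richardson extrapolation. The algorithm is a Sobolev penalty followed by a one-sided filter.

To our knowledge these three results are new, although their ingredients have predecessors. Penalties and filters are established remedies in flow optimization [9], topology optimization [4] and wave control [28]. Boullé et al. [3] avoid the adjoint in operator learning by projecting on smooth functions. The exponent $r$ has the form familiar from regularization in Hilbert scales [21]. We also use variational discretization [13], the Lipschitz perturbation argument of [2, Section 4.4], the two-point argument of optimal recovery [20], and the conversion of weak estimates into pointwise ones by averaging [7, 23].

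Section 2 describes the problem and the schemes. Sections 3, 4 and 5 state the three results, and Section 6 concludes. The proofs are in the appendices.

## 2. Discretize-then-optimize algorithms with general discretizations

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain with $C^\infty$ boundary. We write $(\varphi,\psi)=\int_\Omega\rho\varphi\psi\,dx$, with norm $\|\cdot\|$, where $\rho\in C^\infty(\overline\Omega)$ is positive. The weight matters only for Theorem 4.2. The norm and inner product of $H^j(\Omega)$ carry the subscript $j$.

Fix an integer $k\ge2$, data $f,g\in H^k$ and $\alpha>0$. We consider
$$\min_{u\in U}\ J(u)=\tfrac12\|z-g\|^2+\tfrac\alpha2\|u\|^2 \tag{1}$$
subject to
$$Az+d(z)=u+f\ \text{ in }\Omega,\qquad z=0\ \text{ on }\partial\Omega. \tag{2}$$
The set $U\subset L^2$ is closed and convex. The operator $A=-\operatorname{div}(a\nabla)+b\cdot\nabla+a_0$ is uniformly elliptic, with smooth coefficients and $a_0\ge\max\{0,\frac12\operatorname{div}b\}$. The nonlinearity satisfies $d\in C^\infty(\mathbb R)$, $d(0)=0$ and $d'\ge0$. We denote the Dirichlet inverse of $A$ by $S$.

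Equation (2) has a unique solution $z(u)\in H^2\cap H^1_0$, which is bounded on bounded subsets of $L^2$ [10, 27]. By the implicit function theorem, $u\mapsto z(u)$ is smooth, with derivatives bounded on bounded sets. Put
$$L_u=z'(u)=(A+d'(z(u)))^{-1},\qquad p(u)=L_u^*(g-z(u)),$$
so that $\nabla J(u)=\alpha u-p(u)$.

Let $\bar u$ be a minimizer, with state $\bar z$ and adjoint state $\bar p$. We assume quadratic growth: for some $\kappa>0$,
$$J(u)-J(\bar u)\ge\kappa\|u-\bar u\|^2\qquad(u\in U). \tag{3}$$
This is automatic if $d=0$. At a local minimizer with local quadratic growth, it holds after intersecting $U$ with a small ball.

A discretization consists of nodes $x_i\in\overline\Omega$, a rule $Q_hv=\sum q_iv_i$ with weights of any sign, and a matrix $S_h$ that maps nodal right-hand sides to nodal states. For a finite difference scheme $A_hz_h=R_h\varphi$, we have $S_h=A_h^{-1}R_h$. Continuous functions are evaluated at the nodes when needed, and products of nodal vectors are entrywise. The DO objective is
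$$J_h(v)=\tfrac12Q_h\big((z_h-g)^2\big)+\tfrac\alpha2Q_h(v^2),\qquad z_h=S_h\big(v+f-d(z_h)\big). \tag{4}$$

Choose $\mu_i>0$ with $\mu_i\ge|q_i|$, and set $\|v\|_h^2=\sum\mu_iv_i^2$. We assume the following for small $h$, with constants independent of $h$.

**(A0) Local mass.** $\sum_{|x_i-x|\le h}\mu_i\le Ch^n$ for all $x$.

**(A1) Stability.** Let $c=0$, or let $c=d'(z)$ with $z$ in a bounded subset of $H^2$. For every nodal vector $\varphi$, the equation $y=S_h(\varphi-cy)$ has a unique solution, and $\|y\|_\infty\le C\|\varphi\|_h$.

**(A2) Forward convergence.** $\|S_h\varphi-S\varphi\|_h\le Ch^k\|\varphi\|_k$.

**(A3) Quadrature.** $|Q_h(\varphi\psi)-(\varphi,\psi)|\le Ch^k\big(\|\varphi\|_k\|\psi\|+\|\varphi\|\|\psi\|_k+h^k\|\varphi\|_k\|\psi\|_k\big)$.

Assumptions (A1) and (A2) are the usual stability and error estimates of a state solver. For $\rho=1$, (A3) holds for composite rules on cells of size $h$ that are exact for degree less than $k$ and have absolute weight $O(h^n)$ per cell. To see this, replace $\varphi$ and $\psi$ on each cell by averaged Taylor polynomials and use the Bramble–Hilbert lemma [8].

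Assumption (A0), Sobolev extension and the scaled Sobolev inequality give
$$\|v\|_h\le C\|v\|_\infty,\qquad \|\varphi\|_h\le C\big(\|\varphi\|+h^j\|\varphi\|_j\big)\quad(j\ge2). \tag{5}$$

These assumptions do not make the discrete gradient converge in $L^2$. They do make it accurate in smooth directions.

**Lemma 2.1.** *Assume (A0)–(A3) and let $M>0$. Let $v\in H^k$, $\|v\|<M$, and suppose that $\varepsilon=h^k(1+\|v\|_k)$ is sufficiently small. Then the discrete state equation has a locally unique solution $z_h$, which is $C^1$ in $v$, and*
$$\|z_h-z(v)\|_h+|J_h(v)-J(v)|\le C\varepsilon,$$
$$|J_h'(v)w-J'(v)w|\le C\big(\varepsilon\|w\|+h^k\|w\|_k\big)\qquad(w\in H^k).$$

*Proof.* See Appendix A. ∎

If the discrete state equation has several solutions, (4) refers to this branch.

## 3. Scheme-independent regularized algorithms

Let $V\subset H^k$ be finite-dimensional, and let $\Pi$ be the orthogonal projection onto $V$ with respect to $(\cdot,\cdot)$. We leave $J_h$ unchanged and solve
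$$\text{(DO-Reg)}\qquad \min_{u\in U}\ \hat J_h(u)=J_h(\Pi u)+\tfrac\alpha2\|u-\Pi u\|^2 . \tag{6}$$
Equivalently, we minimize $J_h+P$ over $V$, where
$$P(v)=\inf\{\tfrac\alpha2\|u-v\|^2:\ u\in U,\ \Pi u=v\}.$$
The penalty $P$ involves neither the scheme, nor the PDE, nor the data. As in [13], the constraint $u\in U$ is not discretized. Under box constraints, a solution of (6) is a pointwise truncation of a function in $V$.

Two numbers describe the space $V$:
$$\Lambda=\sup_{0\ne v\in V}\frac{\|v\|_k}{\|v\|},\qquad \eta=\sup_{\|\varphi\|_4\le1}\|\varphi-\Pi\varphi\|.$$
For an integer $s\ge1$, let $s_*=\max\{s,k,4\}$. We use spaces $V_\ell$ of resolution $\ell$ such that, for $0\le i\le j\le s_*$,
$$\|v\|_j\le C\ell^{\,i-j}\|v\|_i\quad(v\in V_\ell),\qquad \|\varphi-\Pi\varphi\|_i\le C\ell^{\,j-i}\|\varphi\|_j . \tag{7}$$

Such spaces always exist. Take the span of the eigenfunctions of the $H^{s_*}$ inner product relative to $L^2(dx)$ with eigenvalues at most $\ell^{-2s_*}$. Since $H^j=[L^2,H^{s_*}]_{j/s_*}$ [17], both inequalities hold with spectral truncation in place of $\Pi$. The first inequality then transfers the second to $\Pi$. On an interval one can use splines of degree $s_*$ and mesh width $\ell$.

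**Theorem 3.1.** *Assume (A0)–(A3) and (3), and let $U$ be bounded. If $h^k\Lambda+\eta$ is sufficiently small, then (6) has a solution. Every solution $u_h$ satisfies*
$$\|u_h-\bar u\|\le C\mathcal E,\qquad 0\le J(u_h)-J(\bar u)\le C\mathcal E^2,$$
*where $C$ is independent of $h$ and $V$, and*
$$\mathcal E=h^k\Lambda+\|\bar p-\Pi\bar p\|+\eta\|\bar u-\Pi\bar u\| .$$
*In particular, if $\bar p\in H^s$, $\bar u\in H^{\max(s-4,0)}$ and $V=V_\ell$ with $\ell=h^{k/(k+s)}$, then*
$$\|u_h-\bar u\|\le Ch^{r},\qquad r=\frac{ks}{k+s}. \tag{8}$$

*Proof.* See Appendix B. ∎

The rate is governed by the adjoint state, so it tolerates kinks in the control. With constant box constraints, the projection formula gives $\bar u\in H^1$. If $g\in H^3$, elliptic regularity then gives $s=5$, with no assumption on the active set.

Without active constraints we have $\alpha\bar u=\bar p$, and $s=k+2$ is always admissible. If $f$ and $g$ are smooth, every order below $k$ is attained. The state and the optimal value converge faster than the control.

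**Theorem 3.2.** *Assume (A0)–(A3) and (3). Let $U$ be a ball centered at $0$ with $\bar u$ in its interior. Suppose that $\bar u\in H^s$, $s\ge k+2$, and take $V=V_\ell$ with $\ell=h^{k/(k+s)}$. For small $h$, the solutions of (6) are the minimizers of $J_h$ on $V\cap U$, and*
$$\|u_h-\bar u\|_h\le Ch^r,\qquad \|z_h-\bar z\|_h\le Ch^{\frac{k(s+2)}{k+s}},\qquad |J_h(u_h)-J(\bar u)|\le Ch^k .$$
*If $d=0$, then $u_h$ is the unique minimizer of $J_h$ on $V$.*

*Proof.* See Appendix B. ∎

Thus the optimal value has the full order for every $k$, and so does the state when $k=2$. Apart from the constants in the hypotheses, the constants in both theorems depend on $\rho$ only through $\min\rho$ and $\|\rho\|_{W^{4,\infty}}$.

## 4. An order barrier for regularized algorithms

We now show that the exponent in (8) cannot be improved. In this section $A=-\Delta$, $d=0$, $f=0$ and $U=L^2$. Fix an integer $s\ge k+2$ and frequencies $K=K(h)$, and define $\delta$, as follows:
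$$K\to\infty,\qquad K\le h^{-k/(k+s)},\qquad \delta=(hK)^k. \tag{9}$$
The largest choice of $K$ gives $\delta=h^r$.

A *reference scheme* is a discretization for $\rho=1$ with three properties:

- It satisfies (A0)–(A3) with $q_i=\mu_i$.
- The matrix $S_h$ is self-adjoint in the inner product of $\|\cdot\|_h$, so that OD and DO commute.
- In some fixed ball, the nodes and weights are invariant under translation by $he_1$.

Reference schemes exist for every $k$ and $\Omega$ (Appendix C).

**Theorem 4.1.** *Let $S_h^{(1)}$ be a reference scheme. There are a second scheme $S_h^{(2)}=S_h^{(1)}(I+E_h)$, with at most $k+1$ nonzero entries in each row of $E_h$, and targets $g_1,g_2$, with the following properties for small $h$.*

1. *Both schemes satisfy (A0)–(A3), with the same nodes and weights. The exact optimal controls $\bar u_j$ for the targets $g_j$ satisfy $\|\bar u_j\|_s+\|g_j\|_k\le C$.*
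2. *Let $J_h^{(j)}$ be the DO objective for $(S_h^{(j)},g_j)$. Let $P_h\not\equiv\infty$ be any function from nodal vectors to $(-\infty,\infty]$. If $v_j$ minimizes $J_h^{(j)}+P_h$ for $j=1,2$, then*
$$\max_j\|v_j-\bar u_j\|_h\ge c\,\delta ,$$
*where $c>0$ is independent of $h$ and $P_h$.*

*Proof.* See Appendix C. ∎

The two schemes differ only in how they average the right-hand side. The penalty may depend on the PDE, the grid, the weights, $\alpha$ and $s$. The theorem therefore covers Sobolev and total variation penalties, control parametrizations, and any change in the quadrature of the control cost. Together with Theorem 3.2, it shows that the best worst-case order of such methods is exactly $r$.

Theorem 4.1 does not cover post-processing, or penalties that involve the state, such as that of [18]. When the weight $\rho$ may vary, the barrier extends to all algorithms.

**Theorem 4.2.** *Let any discretization satisfy (A0)–(A3) for $\rho=1$. There are a fixed smooth target $g$ and, for small $h$, smooth weights $\rho_h\ge\frac12$ bounded in $W^{s,\infty}$, with the following properties.*

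1. *The same discretization satisfies (A0)–(A3) for $\rho_h$, with constants independent of $h$.*
2. *The optimal controls for the weights $1$ and $\rho_h$ are bounded in $H^s$, and differ by at least $c\delta$ in $L^2(dx)$.*

*Hence any algorithm whose input is $(x_i,q_i,S_h,A,\alpha,g)$ has error at least $c\delta/2$ for one of the two problems.*

*Proof.* See Appendix C. ∎

Minimizing $J_h$ over $V_\ell$ is such an algorithm, so this bound is attained as well.

**Remark 4.1.** For $K=\log(1/h)$, the targets, weights and optimal controls in both constructions are bounded in every $C^j(\overline\Omega)$, while $\delta/h^k\to\infty$. Smooth data and (A0)–(A3) alone therefore do not give a uniform $O(h^k)$ bound.

## 5. Full-order discretize-then-optimize algorithms

The barrier comes from error coefficients that oscillate on a scale between $h$ and $1$. Uniform grids have no such scale, even when the quadrature weights oscillate and the boundary closure is irregular. We now use this fact to recover the full order. In this section $A$ is again general, while $d=0$, $\rho=1$ and $U=L^2$.

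Consider bilinear forms
$$B(\varphi,\psi)=\sum_{|\beta|,|\gamma|\le m}\int_\Omega c_{\beta\gamma}\,\partial^\beta\varphi\,\partial^\gamma\psi\,dx,\qquad c_{\beta\gamma}\in C^\infty(\overline\Omega).$$
We replace (A1)–(A3) by a weak version of the hypothesis behind Richardson extrapolation [19].

**(A4) Principal error term.** There are $\sigma\in(0,1]$, an integer $m\ge2$ and two such forms $B_0,B_1$, all independent of $h$, such that for $\varphi,\psi\in H^m$,
$$\begin{aligned}
\|S_h\varphi-S\varphi\|_h&\le Ch^k\|\varphi\|_m,\\
Q_h\big(\psi\,(S_h\varphi-S\varphi)\big)&=h^kB_1(S\varphi,S^*\psi)+O\big(h^{k+\sigma}\|\varphi\|_m\|\psi\|_m\big),\\
Q_h(\varphi\psi)-(\varphi,\psi)&=h^kB_0(\varphi,\psi)+O\big(h^{k+\sigma}\|\varphi\|_m\|\psi\|_m\big).
\end{aligned}$$

**Lemma 5.1.** *Assume (A0), and let $S_h=A_h^{-1}R_h$ with $\|A_h^{-1}v\|_h\le C\|v\|_h$. Split the nodes into regular nodes and boundary nodes, the latter within $O(h)$ of $\partial\Omega$. Suppose that the following hold for smooth $\psi$ and for smooth $z$ vanishing on $\partial\Omega$, with remainders controlled by a fixed $C^j$ norm.*

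1. *At regular nodes, $A_hz-R_hAz=h^k\mathcal Mz+O(h^{k+1})$ and $R_h\psi=\psi+O(h)$, where $\mathcal M$ is a fixed differential operator with smooth coefficients.*
2. *At boundary nodes, $A_hz-R_hAz=O(h^k)$ and $R_h\psi=O(1)$.*
3. *The rule $Q_h$ is composite. On each cell it is exact for degree less than $k$, uses nodes within distance $O(h)$, and has absolute weight $O(h^n)$. Apart from $O(h^{1-n})$ boundary cells, the cells and their rules are translates of one scaled reference cube and rule.*

*Then (A4) holds with $\sigma=\frac12$ and some $m$.*

*Proof.* See Appendix D. ∎

Condition 1 is Taylor's formula for a $k$-th order stencil on a uniform grid. Condition 2 asks for no symmetry and no summation-by-parts structure. Its truncation error may be relaxed to $O(h^{k-1})$ if
$$\|A_h^{-1}v\|_\infty\le C\big(\max_{\rm regular}|v|+h^2\max_{\rm boundary}|v|\big), \tag{10}$$
as for the Shortley–Weller scheme [6].

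The algorithm has two steps. Put
$$s=4m,\qquad t=h^{\sigma/(2s+n)},$$
and fix an integer $N\ge(k+1)(2s+n)/\sigma$. First solve
$$\text{(DO-Pen)}\qquad \min_{v\in H^s}\ J_h(v)+\tfrac12h^{2k}\|v\|_s^2 . \tag{11}$$
Since $J_h$ depends only on nodal values, (11) is the original program with a quadratic penalty, given by the least $H^s$ norm of an interpolant.

Next, filter the solution $u_h$. Fix a nonzero smooth function $\Phi\ge0$ with compact support in the open unit ball. For $x\in\overline\Omega$, choose a ball $B(y,t)\subset\Omega$ with $|x-y|\le2t$. Let $\pi$ be the polynomial of degree less than $N$ that minimizes
$$\int\Phi\big((x'-y)/t\big)\,\big(u_h(x')-\pi(x')\big)^2\,dx',$$
and set $\tilde u_h(x)=\pi(x)$. The penalty and the filter depend on the scheme only through $h,k,m,\sigma$.

**Theorem 5.1.** *Let $d=0$, $\rho=1$, $U=L^2$ and $f,g\in C^\infty(\overline\Omega)$, and assume (A4). For small $h$, problem (11) has a unique solution. There is $\xi\in C^\infty(\overline\Omega)$, independent of $h$, such that*
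$$\sup_{\overline\Omega}\big|\tilde u_h-\bar u-h^k\xi\big|\le Ch^{k+\sigma/2}.$$
*In particular, $\tilde u_h$ converges with the full order $k$ in the maximum norm.*

*Proof.* See Appendix E. ∎

**Remark 5.1.** The proof shows that $h^{-k}(u_h-\bar u)$, tested against smooth functions, converges to a smooth function plus a distribution carried by $\partial\Omega$. The filter does not see the second part. Whenever that part is nonzero, $h^{-k}\|u_h-\bar u\|\to\infty$, so the filter cannot be omitted.

Table 1 collects the results.

**Table 1.** Orders of the control error without commutativity.

| Method | Scheme | Problem | Order | Proof |
|---|---|---|---|---|
| (DO-Reg) | (A0)–(A3) | semilinear, constrained, with (3) and the regularity in (8) | $ks/(k+s)$ | Thm 3.1 |
| Any control penalty independent of scheme and target | worst case under (A0)–(A3) | Poisson, $s\ge k+2$ | at most $ks/(k+s)$ | Thm 4.1 |
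| Any algorithm not given $\rho$ | (A0)–(A3) | weighted Poisson, $s\ge k+2$ | at most $ks/(k+s)$ | Thm 4.2 |
| (DO-Pen) and filter | (A4) | linear, unconstrained, smooth data | $k$ | Thm 5.1 |

## 6. Conclusions

For the problems considered here, a stable and convergent forward discretization is enough to build a convergent DO algorithm. Without further structure, the best worst-case order of a scheme-independent control penalty is $ks/(k+s)$ for the unconstrained Poisson problem with $s\ge k+2$. A principal error term restores the full order for linear unconstrained problems with smooth data.

The results are asymptotic, and we report no computations. In particular, $s$ and $N$ in Section 5 were chosen to keep the proof short and are too large for practical use. We have not treated corners, state constraints, uniformity in small diffusion, or the sharpness of (8) under active control constraints.

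## Appendix A. Proof of Lemma 2.1: accuracy in smooth directions

**Continuous estimates.** Put
$$z=z(v),\quad c=d'(z),\quad \varphi=Az=v+f-d(z),\quad y=L_vw,\quad \chi=Ay=w-cy.$$
Since $H^2\subset L^\infty$, we have $\|z\|_\infty+\|\varphi\|\le C$ and $\|y\|_\infty+\|\chi\|\le C\|w\|$. The Moser inequalities [24, Chapter 13] give
$$\|d(z)\|_k+\|c\|_k\le C(1+\|z\|_k),\qquad \|cy\|_k\le C\big(\|y\|_k+\|c\|_k\|y\|_\infty\big).$$
By bootstrapping, $z,y\in H^{k+2}$, with $\|z\|_{k+2}\le C\|\varphi\|_k$ and $\|y\|_{k+2}\le C\|\chi\|_k$. Interpolation between $L^2$ and $H^{k+2}$ absorbs the terms $\|z\|_k$ and $\|y\|_k$. With $\tau=\varepsilon\|w\|+h^k\|w\|_k$, we obtain
$$h^k(\|z\|_k+\|\varphi\|_k)\le C\varepsilon,\qquad h^k(\|y\|_k+\|\chi\|_k)\le C\tau. \tag{12}$$

**The discrete state.** Let $\zeta=S_h\varphi$. By (5), (12), (A1) and (A2), we have $\|\zeta\|_\infty\le C$ and $\|\zeta-z\|_h\le C\varepsilon$. By (A1), the matrix $I+cS_h$ has a bounded inverse in $\|\cdot\|_h$. Indeed, if $y'=S_h(\psi-cy')$, then $(I+cS_h)(\psi-cy')=\psi$.

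The vector $z_h=\zeta+S_h\lambda$ solves the discrete state equation if
$$\lambda=-(I+cS_h)^{-1}\Psi(\lambda),\qquad \Psi(\lambda)=d(\zeta+S_h\lambda)-d(z)-cS_h\lambda .$$
For $\|\lambda\|_h\le1$, all arguments of $d$ are uniformly bounded. Hence $\|\Psi(0)\|_h\le C\varepsilon$ and
$$\|\Psi'(\lambda)\psi\|_h\le C\|\zeta+S_h\lambda-z\|_h\|S_h\psi\|_\infty\le C(\varepsilon+\|\lambda\|_h)\|\psi\|_h .$$
For small $\varepsilon$, the fixed-point map is therefore a contraction of a small ball of fixed radius. Its fixed point satisfies $\|\lambda\|_h\le C\varepsilon$, so
$$\|z_h\|_\infty\le C,\qquad \|z_h-z\|_h\le C\varepsilon.$$
With $c_h=d'(z_h)$, the matrix $I+c_hS_h=I+cS_h+\Psi'(\lambda)$ also has a bounded inverse. The fixed point is continuous in $v$, so the implicit function theorem shows that $z_h$ is $C^1$ in $v$.

**Its derivative.** The derivative in the direction $w$ is $y_h=S_h\chi_h$, where $(I+c_hS_h)\chi_h=w$. Thus
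$$(I+c_hS_h)(\chi_h-\chi)=(c-c_h)y+c_h(y-S_h\chi).$$
In $\|\cdot\|_h$, the first term on the right is at most $C\varepsilon\|y\|_\infty$. The second is at most $C\tau$, by (A2) and (12). Since $y_h-y=S_h(\chi_h-\chi)+(S_h\chi-y)$, it follows that $\|y_h-y\|_h\le C\tau$.

**The objective.** We have $J_h'(v)w=Q_h((z_h-g)y_h)+\alpha Q_h(vw)$. Replacing $z_h,y_h$ by $z,y$ changes this by at most
$$\|z_h-g\|_h\|y_h-y\|_h+\|z_h-z\|_h\|y\|_h\le C\tau .$$
By (A3) and (12), replacing $Q_h$ by the integral changes it by at most $C\tau$ more. The same two replacements give $|J_h(v)-J(v)|\le C\varepsilon$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2: the accuracy of the scheme (6)

**Proof of Theorem 3.1.** Lemma 2.1 applies on a neighborhood of $\Pi U$ in $V$, with $\varepsilon\le Ch^k\Lambda$. Since $\Pi$ has finite rank, $\hat J_h$ is weakly lower semicontinuous on the weakly compact set $U$. A minimizer therefore exists.

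Let $T(u)=\frac12\|z(u)-g\|^2$. Then $\nabla T(u)=-p(u)$ and
$$\nabla^2T(u)\,w=L_u^*\big[(1+d''(z(u))\,p(u))\,L_uw\big].$$
The space $H^2$ is an algebra, $L_u$ maps $L^2$ to $H^2$, and $L_u^*$ maps $H^2$ to $H^4$. So $\nabla^2T(u):L^2\to H^4$ is bounded, uniformly for bounded $u$. As $\nabla^2T(u)$ is self-adjoint, the operator norms on $L^2$ satisfy
$$\|(I-\Pi)\nabla^2T(u)\|=\|\nabla^2T(u)(I-\Pi)\|\le C\eta. \tag{13}$$

Put $F=\hat J_h-J$. By orthogonality,
$$F(u)=(J_h-J)(\Pi u)+\big[T(\Pi u)-T(u)\big].$$
By Lemma 2.1, the gradient of the first term has norm at most $Ch^k\Lambda$. The gradient of the bracket is
$$\Pi\big(\nabla T(\Pi u)-\nabla T(u)\big)-(I-\Pi)\nabla T(u).$$
Integrating (13) along segments gives
$$\|\nabla T(\Pi u)-\nabla T(u)\|\le C\eta\|u-\Pi u\|\le C\eta\big(\|\bar u-\Pi\bar u\|+\|u-\bar u\|\big),$$
$$\|(I-\Pi)\nabla T(u)\|\le\|\bar p-\Pi\bar p\|+C\eta\|u-\bar u\| .$$
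Hence $\|\nabla F(u)\|\le C(\mathcal E+\eta\|u-\bar u\|)$ on $U$.

Let $e=u_h-\bar u$. From (3), the inequality $\hat J_h(u_h)\le\hat J_h(\bar u)$ and the convexity of $U$,
$$\kappa\|e\|^2\le J(u_h)-J(\bar u)\le F(\bar u)-F(u_h)\le C(\mathcal E+\eta\|e\|)\|e\| .$$
For small $\eta$, both estimates follow. For $V=V_\ell$, (7) gives $\Lambda\le C\ell^{-k}$, $\eta\le C\ell^4$ and $\mathcal E\le C(h^k\ell^{-k}+\ell^s)$. The choice $\ell^{k+s}=h^k$ proves (8). ∎

**Proof of Theorem 3.2.** If $u\in U\setminus V$, then $\Pi u\in U$ and $\hat J_h(\Pi u)<\hat J_h(u)$. So the solutions of (6) are the minimizers of $J_h$ on $V\cap U$.

Write $e=(u_h-\Pi\bar u)+(\Pi\bar u-\bar u)$. By (7) and (8), $\|e\|_j\le C\ell^{s-j}$ for $j\le k$. Then (5) gives $\|e\|_h\le C\ell^s$. Moreover $\|u_h\|_k\le C$, so Lemma 2.1 holds at $u_h$ with $\varepsilon\le Ch^k$. This gives
$$|J_h(u_h)-J(\bar u)|\le C(h^k+\ell^{2s})\le Ch^k .$$

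For small $h$, the control $u_h$ is interior to $U$, so $J_h'(u_h)$ vanishes on $V$. Let $L=L_{\bar u}$ and $H=\nabla^2J(\bar u)$. By (3), $H\ge2\kappa$. Given $\psi\in L^2$, put $\chi=H^{-1}L^*\psi$. The identity $\alpha\chi=L^*\psi-\nabla^2T(\bar u)\chi$ shows that $\|\chi\|_2\le C\|\psi\|$.

Since $\nabla J(u_h)=He+O(\|e\|^2)$,
$$(Le,\psi)=(He,\chi-\Pi\chi)+(J'-J_h')(u_h)\Pi\chi+O(\|e\|^2\|\psi\|).$$
The three terms are bounded by $C\|\psi\|$ times $\ell^{s+2}$, $h^k\ell^{2-k}=\ell^{s+2}$ and $\ell^{2s}$, respectively. As $z(u_h)-\bar z=Le+O(\|e\|^2)$, we get $\|z(u_h)-\bar z\|\le C\ell^{s+2}$. Also $\|z(u_h)-\bar z\|_2\le C\ell^s$. Now (5) and Lemma 2.1 give
$$\|z_h-\bar z\|_h\le C(\ell^{s+2}+h^2\ell^s+h^k)\le C\ell^{s+2}.$$

Finally, let $d=0$. Apply Lemma 2.1 at $0$ and at unit vectors of $V$, and subtract. The Hessians of $J_h$ and $J$ on $V$ then differ by $O(h^k\Lambda)$. Thus $J_h$ is strictly convex on $V$, and $u_h$ is its only minimizer there. ∎

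## Appendix C. Proofs of Theorems 4.1 and 4.2: the order barrier

Throughout this appendix, $\|\cdot\|$ and $(\cdot,\cdot)$ are unweighted.

**Existence of reference schemes.** Take the lattice cubes of side $h$ contained in $\Omega$, and attach each remaining point of $\Omega$ to a nearest cube. On each resulting cell choose a positive rule exact for degree $2k-2$. Use the product Gauss rule on unmodified cubes and Tchakaloff's theorem [25] on the other cells.

Let $I_h$ be the discrete least-squares fit, and $\Pi_h$ the $L^2$ projection, onto piecewise polynomials of degree less than $k$. Set $S_h=\Pi_hSI_h$. Then $(S_hv,w)_h=(SI_hv,I_hw)$, which is symmetric. Assumption (A0) is clear, and (A1) follows from
$$\|\Pi_hSI_hv\|_\infty\le C\|I_hv\|\le C\|v\|_h .$$
Assumptions (A2) and (A3) follow from the Bramble–Hilbert lemma.

**A common construction.** Fix a ball $B\Subset\Omega$. For Theorem 4.1, take it inside the ball of translation invariance. Choose $0\ne\chi\in C_c^\infty(B)$, and $\bar u_1\in C_c^\infty(\Omega)$ equal to $1$ on $B$. Put
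$$\omega=\chi\cos(K\,x\cdot e_1),\qquad \theta=(-K)^{-k}\partial_1^k\omega,\qquad \bar u_2=\bar u_1+\delta\theta,\qquad g_j=S\bar u_j-\alpha\Delta\bar u_j .$$
Then
$$\alpha\bar u_j+S(S\bar u_j-g_j)=0, \tag{14}$$
so $\bar u_j$ is optimal for $g_j$.

We have $\|\theta\|_{C^i}\le CK^i$, and $\delta K^s\le1$ by (9). As $s\ge k+2$, the norms $\|\bar u_j\|_s$ and $\|g_j\|_k$ are bounded. Moreover $\theta\rightharpoonup0$ in $L^2$ and $\|\theta\|^2\to\frac12\|\chi\|^2$. Since $S:L^2\to C(\overline\Omega)$ is compact, $\|S\theta\|_\infty\to0$. Note also that $h^k=o(\delta)$ and $hK\to0$.

**Proof of Theorem 4.1.** Write $S_h=S_h^{(1)}$ and $D_\pm v(x)=v(x\pm he_1)-v(x)$. Define
$$E_hv=-2\omega D_+^kv .$$
By translation invariance, $E_h$ is bounded in $\|\cdot\|_h$, and its adjoint is $E_h^*v=-2D_-^k(\omega v)$.

The Bramble–Hilbert lemma bounds $|D_+^k\varphi(x_i)|$ by $Ch^{k-n/2}$ times the $H^k$ seminorm of $\varphi$ on $B(x_i,(k+1)h)$. With (A0), this gives $\|E_h\varphi\|_h\le Ch^k\|\varphi\|_k$. Hence $S_h^{(2)}$ satisfies (A1) and (A2), which proves the first assertion.

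Below, all gradients, adjoints and remainders refer to $\|\cdot\|_h$. By (A1), (A2) and (14),
$$S_h\big(S_h^{(j)}\bar u_j-g_j\big)=-\alpha\bar u_j+O(h^k).$$
Since $\omega\bar u_2=\omega+\delta\omega\theta$, Taylor's formula gives
$$D_-^k(\omega\bar u_2)=\delta\theta+O(\delta hK+\delta^2).$$
Using $S_h^*=S_h$, we conclude that
$$\nabla J_h^{(1)}(\bar u_1)=o(\delta),\qquad \nabla J_h^{(2)}(\bar u_2)=-\alpha E_h^*\bar u_2+O(h^k)=2\alpha\delta\theta+o(\delta). \tag{15}$$

The Hessians $H_j=\alpha+S_h^{(j)*}S_h^{(j)}$ are bounded. They satisfy $H_j\theta=\alpha\theta+o(1)$, because
$$\|S_h^{(j)}\theta\|_h\le C(\|S\theta\|_\infty+\delta)\to0.$$
By (A3), $\|\theta\|_h^2\to\frac12\|\chi\|^2>0$.

Let $\epsilon=\max_j\|v_j-\bar u_j\|_h$ and $F=J_h^{(2)}-J_h^{(1)}$. Both values $P_h(v_j)$ are finite. Compare $v_1$ with $v_2$ in each of the two minimization problems and add the inequalities. The penalty cancels, leaving $F(v_2)\le F(v_1)$. Since $F$ is quadratic, this means
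$$(\nabla F(\hat v),\,v_2-v_1)_h\le0,\qquad \hat v=\tfrac12(v_1+v_2). \tag{16}$$

We have $\hat v-\bar u_1=\frac12\delta\theta+O(\epsilon)$ and $\hat v-\bar u_2=-\frac12\delta\theta+O(\epsilon)$. Therefore (15) gives
$$\nabla F(\hat v)=2\alpha\delta\theta-\tfrac\delta2(H_1+H_2)\theta+O(\epsilon)+o(\delta)=\alpha\delta\theta+O(\epsilon)+o(\delta).$$
Since $v_2-v_1=\delta\theta+O(\epsilon)$, inequality (16) yields
$$\alpha\delta^2\|\theta\|_h^2\le C(\epsilon\delta+\epsilon^2)+o(\delta^2).$$
Neither $C$ nor the last term depends on $P_h$. Hence $\epsilon\ge c\delta$ for small $h$. ∎

**Proof of Theorem 4.2.** Take $g=g_1$ and $\rho_h=1+\delta\theta$. These weights are bounded in $W^{s,\infty}$ and tend uniformly to $1$. Only (A3) involves the weight. Integration by parts and interpolation give
$$\Big|\int(\rho_h-1)\varphi\psi\,dx\Big|=h^k\Big|\int\omega\,\partial_1^k(\varphi\psi)\,dx\Big|\le Ch^k\big(\|\varphi\|_k\|\psi\|+\|\varphi\|\|\psi\|_k\big),$$
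so (A3) holds for $\rho_h$.

The optimal control $u$ for $\rho_h$ is bounded in $L^2$ and satisfies
$$\alpha\rho_hu+S\big(\rho_h(Su-g)\big)=0.$$
Bootstrapping in this equation bounds $\|u\|_s$. Subtracting (14), and using $\theta\bar u_1=\theta$, we find for $e=u-\bar u_1$ that
$$\alpha\rho_he+S(\rho_hSe)=-\delta\big[\alpha\theta+S\big(\theta(S\bar u_1-g)\big)\big].$$
The last term in the bracket tends to zero in $L^2$, since $\theta\rightharpoonup0$. The left-hand side has norm at most $C\|e\|$. Hence $\|e\|\ge c\delta$.

An algorithm receives the same input for both problems, so the final claim follows from the triangle inequality. ∎

## Appendix D. Proof of Lemma 5.1: principal error terms on uniform grids

All remainders below are controlled by $H^m$ norms for a sufficiently large $m$, by Sobolev embedding and elliptic regularity.

On a regular cell $G$, Taylor's formula shows that the quadrature error for a function $\phi$ is
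$$h^k\int_G\mathcal M_0\phi\,dx+O(h^{k+1+n}),$$
where $\mathcal M_0$ is a fixed differential operator with constant coefficients. Each boundary cell contributes $O(h^{k+n})$. Summing over the cells gives the third line of (A4), with $B_0(\varphi,\psi)=\int_\Omega\mathcal M_0(\varphi\psi)\,dx$.

Let $z=S\varphi$ and $z_1=S\mathcal Mz$. Then
$$A_h(S_h\varphi-z+h^kz_1)=-(A_hz-R_hAz)+h^k(A_hz_1-R_hAz_1)+h^kR_h\mathcal Mz .$$
The right-hand side is $O(h^{k+1})$ at regular nodes and $O(h^k)$ at boundary nodes. By (A0), the boundary nodes have total mass $O(h)$. Stability therefore gives
$$\|S_h\varphi-z+h^kz_1\|_h\le Ch^{k+1/2}\|\varphi\|_m .$$
Under (10), boundary residuals of size $O(h^{k-1})$ lead to the same bound.

The first line of (A4) follows. Since $Q_h(\psi z_1)=(S^*\psi,\mathcal Mz)+O(h^k)$, the second line holds with $B_1(z,p)=-(\mathcal Mz,p)$. ∎

## Appendix E. Proof of Theorem 5.1: the full-order accuracy of the filtered scheme (11)

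By elliptic regularity, $\bar u,\bar z,\bar p\in C^\infty(\overline\Omega)$. Let $H=\alpha+S^*S$. Its inverse is bounded on $L^2$, and by bootstrapping on every $H^j$. The Hessians of $J$ and $J_h$ are
$$\mathfrak a(v,w)=(Hv,w),\qquad \mathfrak a_h(v,w)=Q_h(S_hv\,S_hw)+\alpha Q_h(vw).$$

Write $S_h=S+(S_h-S)$ in each factor. Terms with two factors $S_h-S$ are $O(h^{2k})$ by the first line of (A4). The other two lines, together with $J'(\bar u)=0$, give
$$|(\mathfrak a_h-\mathfrak a)(v,w)|\le Ch^k\|v\|_m\|w\|_m,\qquad J_h'(\bar u)w=h^kr_0(w)+O(h^{k+\sigma}\|w\|_m), \tag{17}$$
where
$$r_0(w)=-B_1(Sw,\bar p)+B_1(\bar z,S^*Sw)+B_0(\bar z-g,Sw)+\alpha B_0(\bar u,w).$$

**Step 1: a weak error expansion.** Let $\|v\|_*^2=\|v\|^2+h^{2k}\|v\|_s^2$. Since $s=4m$, interpolation gives $\|v\|_m\le Ch^{-k/4}\|v\|_*$. Hence
$$|(\mathfrak a_h-\mathfrak a)(v,v)|\le Ch^{k/2}\|v\|_*^2.$$
For small $h$, problem (11) is thus uniformly coercive in $\|\cdot\|_*$ and has a unique solution. The error $e=u_h-\bar u$ satisfies
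$$\mathfrak a_h(e,w)+h^{2k}(e,w)_s=-J_h'(\bar u)w-h^{2k}(\bar u,w)_s\qquad(w\in H^s).$$
Taking $w=e$ gives $\|e\|_*\le Ch^{3k/4}$. Consequently $\|e\|_m\le Ch^{k/2}$ and $\|u_h\|_s\le Ch^{-k/4}$.

Now take $w=H^{-1}\psi$, with $\psi\in C^\infty(\overline\Omega)$. Then
$$(e,\psi)=-J_h'(\bar u)w-(\mathfrak a_h-\mathfrak a)(e,w)-h^{2k}(u_h,w)_s .$$
The last two terms are $O(h^{3k/2}\|\psi\|_s)$, and $3k/2\ge k+\sigma$. By (17),
$$(e,\psi)=-h^kr_0(H^{-1}\psi)+O(h^{k+\sigma}\|\psi\|_s). \tag{18}$$

**Step 2: the singular part lies on the boundary.** This step is an elementary case of the transmission property [5]. Let $\nu$ be the outer normal. Let $\mathcal B_j$ be the set of functionals on $C^\infty(\overline\Omega)$ of the form
$$R(w)=(\zeta,w)+\sum_{0\le i<j}\int_{\partial\Omega}c_i\,\partial_\nu^iw,\qquad \zeta\in C^\infty(\overline\Omega),\quad c_i\in C^\infty(\partial\Omega).$$
Fixing one smooth argument of $B_0$ or $B_1$ gives an element of some $\mathcal B_j$. This follows by integrating by parts, first in $\Omega$ and then along $\partial\Omega$.

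We claim that
$$R\in\mathcal B_j\quad\Longrightarrow\quad R\circ S,\ R\circ S^*\in\mathcal B_{\max(j-2,0)}. \tag{19}$$
Let $y=Sw$. In normal coordinates near $\partial\Omega$, ellipticity allows us to solve $Ay=w$ for $\partial_\nu^2y$. By induction, the trace of $\partial_\nu^iy$ is a sum of tangential differential operators applied to the traces of $y$, $\partial_\nu y$ and $w,\dots,\partial_\nu^{i-2}w$. The trace of $y$ vanishes, so tangential integration by parts gives
$$R(y)=(\zeta,y)+\int_{\partial\Omega}c\,\partial_\nu y+\sum_{0\le i<j-2}\int_{\partial\Omega}c_i'\,\partial_\nu^iw$$
with smooth $c$ and $c_i'$.

Let $\zeta'\in C^\infty(\overline\Omega)$ solve $A^*\zeta'=\zeta$, with $\zeta'=-c/(\nu\cdot a\nu)$ on $\partial\Omega$. Green's formula gives
$$(w,\zeta')=(Ay,\zeta')=(\zeta,y)+\int_{\partial\Omega}c\,\partial_\nu y .$$
This proves (19) for $S$. Exchanging $A$ and $A^*$ proves it for $S^*$. In particular, $r_0\in\mathcal B_j$ for some $j$.

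Next, $R\in\mathcal B_j$ implies $R\circ H^{-1}\in\mathcal B_j$. For $j=0$, this holds because $(\zeta,H^{-1}\psi)=(H^{-1}\zeta,\psi)$ and $H^{-1}\zeta$ is smooth. For $j>0$, it follows by induction from (19) and the identity
$$R\circ H^{-1}=\alpha^{-1}R-\alpha^{-1}(R\circ S^*S)\circ H^{-1}.$$

Let $\xi\in C^\infty(\overline\Omega)$ be the interior density of $-r_0\circ H^{-1}$. Boundary terms vanish on compactly supported functions, so (18) becomes
$$(e-h^k\xi,\psi)=O(h^{k+\sigma}\|\psi\|_s)\qquad(\psi\in C_c^\infty(\Omega)). \tag{20}$$

**Step 3: the filter.** We have $\tilde u_h(x)=(u_h,\psi_x)$, where $\psi_x\in C_c^\infty(\Omega)$ is $t^{-n}\Phi((\cdot-y)/t)$ times a polynomial in $(\cdot-y)/t$. The coefficients of this polynomial are bounded, because $|x-y|\le2t$. Hence, uniformly in $x$,
$$\|\psi_x\|_{L^1}\le C,\qquad \|\psi_x\|_s\le Ct^{-s-n/2}=Ch^{-\sigma/2}.$$

The filter reproduces polynomials of degree less than $N$. By Taylor's formula, applied to smooth extensions, it changes $\bar u$ and $\xi$ by $O(t^N)=O(h^{k+1})$. Inserting $\psi_x$ in (20) gives
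$$\tilde u_h(x)=\bar u(x)+h^k\xi(x)+O(h^{k+\sigma/2})$$
uniformly on $\overline\Omega$. ∎
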